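# Multivariable Loewner pencils can need twice the sampling density of least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the structured eigenvalue sensitivity of the Loewner pencil, introduced by Zhang, Gosea and Antoulas, can be reduced by the choice of data. The benchmark is the least-squares fit. We construct real stable $2\times2$ systems of order $n$ with a pole whose least-squares sensitivity on a unit-spaced frequency grid is of order $n^{3/2}$. For each fixed $h>1/2$, every order-$n$ Loewner pencil built from frequencies at least $h$ apart has exponentially large sensitivity at this pole. The number of samples, the partition, the tangential directions and the projection are arbitrary. With one more input or output, an exponential gap occurs on the unit grid even though all poles are polynomially conditioned. That gap holds for every pencil that is linear in the data and factorizes as the Loewner pencil does. The threshold $1/2$ is sharp: after doubling a unit-separated set of at least $n$ frequencies, the interlaced Loewner pencil has sensitivity at most an explicit factor times the square of the original optimum.

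**Keywords:** Loewner matrix, structured perturbation, sensitivity analysis, tangential interpolation, sampling density, lower bounds.

## 1 Introduction

Many dynamical systems are known only through measurements of their frequency response. The Loewner framework [2] turns such measurements into a model. The samples are split into a left and a right set and arranged in a matrix pencil, whose eigenvalues are the poles of the model. Since measurements are inexact, it matters how these eigenvalues respond to errors.

Zhang, Gosea and Antoulas [1] studied this question by factorizing the pencil into generalized Cauchy matrices. They defined a structured sensitivity $\eta$, the first-order amplification of noise in the samples, and left the choice of points and the treatment of redundant data open. They computed $\eta$ for scalar systems and noted that the formulas adapt to multiple-input multiple-output (MIMO) systems. Embree and Ioniţă [3] used pseudospectra to argue for interlaced partitions. Drmač and Peherstorfer [4] bounded the error of noisy Loewner models, and Derevianko [5] carried the sensitivities of [1] over to Hankel pencils. The choice of partition is also recorded as open in [6, 7].

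Pencil and subspace methods have long been compared with the Cramér–Rao bound. See [8] for the matrix pencil method, [9] for weighted MUSIC, and [10, 11] for recent work on realization algorithms and matrix-valued data. To our knowledge, no earlier result separates all Loewner pencils from the optimum by an exponential factor.

We show that MIMO systems admit such a separation. Let $\eta^*$ be the least sensitivity possible for given sample points. For systems of order $n$ with simple poles, $m$ inputs and $p$ outputs, we prove the following.

- For $m=p=2$, a pole can have $\eta^*\asymp n^{3/2}$ on the unit frequency grid, while $\eta\ge e^{\theta n}$ for every order-$n$ Loewner pencil on frequencies with a fixed separation $h>1/2$ (Theorem 5.1).
- For all $m,p\ge2$, an exponential gap on the unit grid holds against every $n\times n$ linear pencil that has the factorization of [1]. If $(m,p)\neq(2,2)$, all poles of the example can have polynomial $\eta^*$ (Theorem 5.2).
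- Neither $h>1/2$ nor $m,p\geq 2$ can be relaxed. Doubling the grid restores a polynomial bound (Theorem 4.2). If $\min(m,p)=1$ and there are at least $2n$ samples, some Loewner pencil attains $\eta^*$ exactly (Proposition 4.1).

The mechanism is that the first-order error of a Loewner eigenvalue is described by a matrix function of rank one. In our examples the pole can be read stably only from the skew-symmetric part of the data, and a matrix of rank one cannot be nearly skew-symmetric.

The paper has five further sections. Section 2 describes first-order errors by rational functions, and Section 3 estimates such functions through their zeros. Section 4 proves the upper bounds, Section 5 constructs the examples, and Section 6 concludes.

## 2 The Loewner pencil and the first-order error of its eigenvalues

Consider the transfer function

$$
\mathbf H(s)=\sum_{j}\frac{\mathbf c_j\mathbf b_j^T}{s-\pi_j},\qquad 0\ne\mathbf c_j\in\mathbb C^p,\quad 0\neq\mathbf b_j\in\mathbb C^m, \tag{1}
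$$

with $n$ distinct poles. The data are $\mathbf H(z)+E_z$, where $z$ runs over a finite set $Z$ that contains no pole. We call $Z$ *$h$-separated* if its points are at least $h$ apart. The unit grid is $Z_K=\{\mathrm ij: j\in\mathbb Z,\ |j|\le K\}$. The positive constants $C$ and $\theta$ may change from line to line. They depend on fixed parameters such as $h,m,p$, but never on $n$ or $Z$.

Let $\mathcal R(Z)$ denote the scalar, vector or matrix functions

$$
F(s)=\sum_{z\in Z}\frac{F_z}{z-s},\qquad\text{with norm}\quad \|F\|=\Big(\sum_z\|F_z\|_{\rm F}^2\Big)^{1/2}.
$$

These are the rational functions that vanish at infinity and have at most simple poles, all in $Z$. If $Z\subset\mathrm i\mathbb R$ is $h$-separated, the Cauchy–Schwarz inequality gives

$$
\|F(s)\|_{\rm F}+\|F'(s)\|_{\rm F}\le C\|F\|\qquad(\operatorname{Re}s\le-1). \tag{2}
$$

### 2.1 Influence functions

An *estimator* of $\pi_i$ is a function of the data with two properties. It returns the correct pole for exact samples of every system (1) near $\mathbf H$, and its error at $\mathbf H$ has the form

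$$
\sum_z\operatorname{tr}(S_z^TE_z)+o(\|E\|).
$$

Its *influence function* is $S(s)=\sum_zS_z/(z-s)$, and its *sensitivity* is $\eta_i=\|S\|$. White noise of standard deviation $\sigma$ thus causes a first-order error of standard deviation $\sigma\eta_i$. This is the structured sensitivity of [1, Section 4.2] for absolute errors. Relative errors are treated in Remark 5.2.

For a system $\mathbf G(s)=\mathbf c\mathbf b^T/(s-\zeta)$ with $\zeta\notin Z$, we have

$$
\sum_z\operatorname{tr}\big(S_z^T\mathbf G(z)\big)=\mathbf c^TS(\zeta)\mathbf b. \tag{3}
$$

**Lemma 2.1.** *The influence function of every estimator of $\pi_i$ satisfies*

$$
S(\pi_j)\mathbf b_j=0,\qquad \mathbf c_j^TS(\pi_j)=0,\qquad \mathbf c_j^TS'(\pi_j)\mathbf b_j=\delta_{ij}\qquad\text{for all }j. \tag{4}
$$

*Let $\eta_i^*(Z)$ be the least norm of a solution $S\in\mathcal R(Z)$ of (4), or $\infty$ if there is none. If $|Z|\ge2n$, then $\eta_i^*(Z)$ is finite and equals the sensitivity of the local least-squares fit of order $n$.*

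*Proof.* By (3), the linear functional defined by $S$ takes the value $\sum_j\mathbf c_j^TS(\pi_j)\mathbf b_j$ on the samples of (1). Exactness requires the differential of this expression with respect to the parameters to be $d\pi_i$. This is (4).

A first-order variation of (1) is strictly proper with denominator $\prod_j(s-\pi_j)^2$, so it is determined by $2n$ samples. The samples of the systems near $\mathbf H$ therefore form a complex manifold on which $\pi_i$ is holomorphic. At the exact data, the derivative of the least-squares fit is the orthogonal projection onto the tangent space. Composing it with $d\pi_i$ gives the extension of $d\pi_i$ of least norm. ∎

### 2.2 Loewner pencils

Split $Z$ into disjoint sets $M$ and $\Lambda$. For $\mu\in M$ and $\lambda\in\Lambda$, the block Loewner matrices have blocks

$$
\mathbb L_{\mu\lambda}=\frac{\mathbf H(\mu)-\mathbf H(\lambda)}{\mu-\lambda},\qquad
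(\mathbb L_s)_{\mu\lambda}=\frac{\mu\mathbf H(\mu)-\lambda\mathbf H(\lambda)}{\mu-\lambda}.
$$

Substituting (1) gives the factorization of [1] in block form:

$$
\mathbb L=-\mathcal C_L\mathcal C_R,\qquad \mathbb L_s=-\mathcal C_L\Pi\,\mathcal C_R,\qquad
(\mathcal C_L)_{\mu j}=\frac{\mathbf c_j}{\mu-\pi_j},\quad(\mathcal C_R)_{j\lambda}=\frac{\mathbf b_j^T}{\lambda-\pi_j}, \tag{5}
$$

where $\Pi=\operatorname{diag}(\pi_j)$.

A *Loewner pencil of order $n$* is a pair $(X^T\mathbb L_sY,\,X^T\mathbb LY)$, where $X$ and $Y$ have $n$ columns and $X^T\mathbb LY$ is nonsingular for the exact data. The matrices $X,Y$ are otherwise arbitrary and may be chosen with knowledge of $\mathbf H$. Tangential directions correspond to block diagonal $X,Y$. Weights, projections and discarded samples are included as well. By (5), the eigenvalues for exact data are the poles.

The eigenvectors for $\pi_i$, multiplied by $X$ and $Y$, are

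$$
\mathbf p^T=\mathbf e_i^T(X^T\mathcal C_L)^{-1}X^T,\qquad \mathbf q=Y(\mathcal C_RY)^{-1}\mathbf e_i .
$$

Put $u(s)=\sum_\mu\mathbf p_\mu/(\mu-s)$ and $v(s)=\sum_\lambda\mathbf q_\lambda/(\lambda-s)$. The identities $\mathbf p^T\mathcal C_L=\mathbf e_i^T$ and $\mathcal C_R\mathbf q=\mathbf e_i$ read

$$
\mathbf c_j^Tu(\pi_j)=\delta_{ij},\qquad \mathbf b_j^Tv(\pi_j)=\delta_{ij}. \tag{6}
$$

**Lemma 2.2.** *The influence function of the eigenvalue $\pi_i$ is $S(s)=(s-\pi_i)u(s)v(s)^T$. In particular, $S'(\pi_i)$ has rank one.*

*Proof.* Since $\mathbf p^T\mathbb L\mathbf q=-1$, perturbations $\Delta,\Delta_s$ of $\mathbb L,\mathbb L_s$ move the eigenvalue by $-\mathbf p^T(\Delta_s-\pi_i\Delta)\mathbf q$ to first order. For $E_z=\mathbf G(z)$ we have

$$
\Delta_{\mu\lambda}=-\frac{\mathbf c\mathbf b^T}{(\mu-\zeta)(\lambda-\zeta)},\qquad\Delta_s=\zeta\Delta .
$$

The change is therefore $(\zeta-\pi_i)\,\mathbf c^Tu(\zeta)v(\zeta)^T\mathbf b$. Compare this with (3). ∎

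### 2.3 Other pencils with the same factorization

One might try to avoid Lemma 2.2 by arranging the data differently, for example by treating $\operatorname{vec}\mathbf H$ as a single-input system. The following definition keeps only the form of (5).

**Definition 2.1.** A *factorized pencil* is a pair $(\mathcal A,\mathcal E)$ of complex-linear maps from the data to $\mathbb C^{n\times n}$ such that $\mathcal E(\mathbf H)$ is nonsingular and

$$
\operatorname{rank}\mathcal E(\mathbf G)\le1,\qquad\mathcal A(\mathbf G)=\zeta\,\mathcal E(\mathbf G)
$$

for every $\mathbf G(s)=\mathbf c\mathbf b^T/(s-\zeta)$ with $\zeta\notin Z$.

The order-$n$ Loewner pencils of $\mathbf H$ and of $\operatorname{vec}\mathbf H$ are factorized. The next argument is akin to the classification of rank-one preservers in [15].

**Lemma 2.3.** *The influence function $S$ of the eigenvalue $\pi_i$ of a factorized pencil has at least one of the following properties:*

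1. *$S'(\pi_i)$ has rank one;*
2. *$S(\pi_j)=0$ for all $j$.*

*Proof.* Let $\mathbf H_j$ be the terms of (1). The $n$ matrices $\mathcal E(\mathbf H_j)$ have rank at most one and a nonsingular sum. After a constant equivalence transformation we may thus assume $\mathcal E(\mathbf H_j)=\mathbf e_j\mathbf e_j^T$. The unperturbed pencil is then $(\Pi,I)$, and (3) gives

$$
\mathbf c^TS(\zeta)\mathbf b=(\zeta-\pi_i)\,\mathcal E(\mathbf G)_{ii}. \tag{7}
$$

Let $\omega(\zeta)=\prod_{z\in Z}(\zeta-z)$. The matrix $\omega(\zeta)\mathcal E(\mathbf G)$ has rank one over the unique factorization domain $\mathbb C[\zeta,\mathbf c,\mathbf b]$. Hence it equals $xy^T$ for polynomial vectors $x,y$. The product $x_iy_i$ is nonzero and bilinear in $(\mathbf c,\mathbf b)$, so each factor is homogeneous in $\mathbf c$ and in $\mathbf b$.

If one factor is linear in $\mathbf c$ and the other in $\mathbf b$, then (7) and (4) give property 1. Otherwise one factor, say $x_i$, depends on $\zeta$ alone. At $\mathbf G=\mathbf H_j$ with $j\ne i$, we have $x_iy_j=0$ and $x_jy_j\ne0$. Thus $x_i(\pi_j)=0$, and (7) gives property 2. ∎

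**Remark 2.1.** The pencil may be selected from the noisy data, provided that the selection is continuous at the exact data. Indeed, the eigenvalue near $\pi_i$ depends smoothly on the data and on $(\mathcal A,\mathcal E)$. For exact data it equals $\pi_i$ for every nearby factorized pencil. The first-order error is therefore that of the limiting pencil. This covers truncation to order $n$ by the singular value decomposition (SVD).

## 3 Zeros of an influence function and their impact on its norm

We begin with an elementary estimate.

**Lemma 3.1.** *Fix $A\ge1$. Let $x_1,\dots,x_L$ lie on a vertical line, with at most $A$ of them, counting multiplicity, in any segment of length one. If $|y_l-x_l|\le A$ and $|s-x_l|\ge1/A$ for all $l$, then*

$$
\prod_{l=1}^L\frac{|s-y_l|}{|s-x_l|}\le(L+1)^C .
$$

*Proof.* The product is at most $\exp\big(A\sum_l|s-x_l|^{-1}\big)$. The $l$th nearest of the points is at distance at least $\theta l$ from $s$, so the sum is at most $C\log(L+1)$. ∎

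Next, a function whose zeros are locally denser than the samples is exponentially small far from the axis. Density thresholds of this kind are classical in sampling and super-resolution [13, 14]. The proof uses a rational multiplier, as the Zolotarev bounds in [12] do.

**Lemma 3.2.** *Fix $0<\delta<h$ and $A\ge1$. Let $Z\subset\mathrm i\mathbb R$ be $h$-separated, and let $t_0\in\mathbb R$. Suppose that a scalar function $f\in\mathcal R(Z)$ vanishes, counting multiplicity, at points $\alpha_1,\dots,\alpha_L$ with*

$$
\operatorname{Re}\alpha_l=-1,\qquad|\alpha_l-\mathrm i(t_0+l\delta)|\le A .
$$

*If $\operatorname{Re}\zeta\le-L/A$, $|\zeta-\mathrm it_0|\le AL$ and $L\geq L_0(\delta,h,A)$, then $|f'(\zeta)|\le e^{-\theta L}\|f\|$.*

*Proof.* Translate so that $t_0=0$. Let $W=\{\mathrm it\in Z:0<t\le\delta L\}$, and assign to $z=\mathrm it\in W$ the index $l(z)=\lceil t/\delta\rceil$. This map is injective because $h>\delta$, and $|z-\alpha_{l(z)}|\le A+\delta$.

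Let $U$ be the set of unassigned indices in $[L/3,2L/3]$. At most $\delta(L/3+1)/h+1$ indices in this range are assigned, so

$$
|U|\ge(1-\delta/h)L/3-3 .
$$

The assumptions on $\zeta$ provide a constant $\kappa>0$ such that, for large $L$,

$$
\operatorname{Re}\frac{L}{\alpha_l-s}\ge\kappa\qquad\text{for all $l$ and all }|s-\zeta|\le1 .
$$

Put $\tau=\kappa\delta^2/16$ and

$$
R(s)=\prod_{z\in W}\frac{s-z}{s-\alpha_{l(z)}}\ \prod_{l\in U}\Big(1+\frac{\tau L}{\alpha_l-s}\Big).
$$

The zeros of $f$ cancel the poles of $R$. Hence $fR\in\mathcal R(Z\setminus W)$, with coefficients $f_zR(z)$.

For $z\in Z\setminus W$ and $l\in U$, we have $\operatorname{Re}(\alpha_l-z)<0$ and $|\alpha_l-z|\ge\delta L/3-A\ge\delta L/4$. At such $z$, each factor of the second product has squared modulus at most $1+16\tau^2/\delta^2=1+\kappa\tau$. Lemma 3.1 bounds the first product, and so

$$
\|fR\|\le L^C(1+\kappa\tau)^{|U|/2}\|f\| .
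$$

For $|s-\zeta|\le1$, each factor of the second product has modulus at least $1+\kappa\tau$. Applying Lemma 3.1 to the reciprocal of the first product gives $|R(s)|\ge L^{-C}(1+\kappa\tau)^{|U|}$. By (2) applied to $fR$,

$$
|f(s)|\le L^C(1+\kappa\tau)^{-|U|/2}\|f\|\qquad(|s-\zeta|\le1).
$$

Cauchy's estimate completes the proof. ∎

We shall apply this lemma in three directions. Define

$$
\mathbf w_1=\mathbf e_1,\qquad\mathbf w_2=\mathbf e_2,\qquad\mathbf w_3=\mathbf e_1+\mathbf e_2,\qquad J=\mathbf e_1\mathbf e_2^T-\mathbf e_2\mathbf e_1^T,
$$

with vectors of length $p$ or $m$ as required. Then $\mathbf w_r^TJ\mathbf w_r=0$ for $r=1,2,3$, while $J_{12}=1$. No matrix of rank one comes close to this behavior.

**Lemma 3.3.** *If $T$ has rank one and $T_{12}=1$, then $\max_r|\mathbf w_r^TT\mathbf w_r|\ge1/4$.*

*Proof.* Call the maximum $\varepsilon$. Since $T_{21}=T_{11}T_{22}$,

$$
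1=\big|\mathbf w_3^TT\mathbf w_3-T_{11}-T_{22}-T_{11}T_{22}\big|\le3\varepsilon+\varepsilon^2 .
$$

This is impossible for $\varepsilon<1/4$. ∎

## 4 Sensitivities that the Loewner pencil can attain

### 4.1 The case of one input or one output

**Proposition 4.1.** *If $\min(m,p)=1$ and $|Z|\ge2n$, some Loewner pencil of order $n$ on $Z$ has $\eta_i=\eta_i^*(Z)$ for all $i$.*

*Proof.* By transposition assume $m=1$. Choose any $\Lambda\subset Z$ with $n$ points, and put $M=Z\setminus\Lambda$. Let $S_i$ be the solution of (4) of least norm. It vanishes at every $\pi_j$, since the $\mathbf b_j$ are nonzero scalars.

Let $v_i$ be the multiple of $\prod_{j\ne i}(s-\pi_j)/\prod_{\lambda\in\Lambda}(s-\lambda)$ with $\mathbf b_iv_i(\pi_i)=1$. Then $u_i=S_i/((s-\pi_i)v_i)$ belongs to $\mathcal R(M)$. Differentiating $S_i=(s-\pi_i)v_iu_i$ at $\pi_j$ and using (4) gives $\mathbf c_j^Tu_i(\pi_j)=\delta_{ij}$.

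Take the coefficient vectors of $u_i$ and $v_i$ as the $i$th columns of $X$ and $Y$. Then $X^T\mathcal C_L=\mathcal C_RY=I$, and Lemma 2.2 shows that the influence functions are the $S_i$. ∎

### 4.2 The case of a doubled frequency grid

**Theorem 4.2.** *Let $M\subset\mathrm i\mathbb R$ be 1-separated with $N\ge n$ points, and let $\Lambda=M+\mathrm i/2$. Suppose that the smallest segment containing $M\cup\Lambda$ has length $\ell$, contains no pole, and has distance $d$ from $\pi_i$. For any $m$ and $p$, the block Loewner pencil on $(M,\Lambda)$, truncated to order $n$ by the SVD, satisfies*

$$
\eta_i\le10N\Big(1+\frac\ell d\Big)^2\,\frac{\|\mathbf c_i\|\,\|\mathbf b_i\|}{d}\;\eta_i^*(M)^2 .
$$

*Proof.* Since $N\ge n$, both $\mathcal C_L$ and $\mathcal C_R$ have rank $n$. Truncation by the SVD gives $\mathbf p^T=\mathbf e_i^T\mathcal C_L^+$ and $\mathbf q=\mathcal C_R^+\mathbf e_i$, the eigenvectors used in [1]. Thus $u\in\mathcal R(M)$ and $v\in\mathcal R(\Lambda)$ are the solutions of (6) of least norm.

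Assume that $\eta^*=\eta_i^*(M)$ is finite, and let $S_*$ attain it. By (4), the functions

$$
u_0=\frac{S_*\mathbf b_i}{s-\pi_i},\qquad v_0=\frac{S_*^T\mathbf c_i}{s-\pi_i}
$$

belong to $\mathcal R(M)$ and satisfy (6). Their coefficients give $\|u\|\le\|u_0\|\le\|\mathbf b_i\|\eta^*/d$ and $\|v_0\|\le\|\mathbf c_i\|\eta^*/d$.

To move the poles of $v_0$ to $\Lambda$, put $R(s)=\prod_{\mu\in M}(s-\mu)/(s-\mu-\mathrm i/2)$. Then $v_0R/R(\pi_i)$ lies in $\mathcal R(\Lambda)$ and still satisfies (6). We need three estimates.

1. Since $\sum_{j\in\mathbb Z}(j+\frac12)^{-2}<10$, every $F\in\mathcal R(M)$ is bounded by $\sqrt{10}\,\|F\|$ on $\Lambda$. The same holds with $M$ and $\Lambda$ exchanged.
2. Each residue of $R$ has modulus at most $\frac12\prod_{l=1}^{N-1}(1+\frac1{2l})\le\sqrt{N/2}$. Indeed, factors from points above the pole have modulus at most one, and $(1+\frac1{2l})^2\le\frac{2l+1}{2l-1}$.
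3. Along the axis, $|\pi_i-z|$ first decreases and then increases. The total increase of its logarithm on the segment is at most $\log(1+\ell/d)$. The intervals $[\mu,\mu+\mathrm i/2]$ are disjoint, so $1/|R(\pi_i)|\le1+\ell/d$.

Together they give $\|v\|\le\sqrt5\,N(1+\ell/d)\|v_0\|$. Lemma 2.2 and the first estimate give $\eta_i\le\sqrt{20}\,(d+\ell)\|u\|\|v\|$. Substituting the bounds for $\|u\|$ and $\|v\|$ proves the theorem. ∎

## 5 Examples with exponentially sensitive pencils

In both examples the distinguished pole is $\pi_0=-k$, with residue $\mathbf e_1\mathbf e_2^T$. By (4), each of its influence functions has $S'_{12}(\pi_0)=1$.

### 5.1 Example 1: two inputs and two outputs

For $k\ge2$, consider the real stable system of order $n=6k+1$ given by

$$
\mathbf H(s)=\frac{\mathbf e_1\mathbf e_2^T}{s+k}+\sum_{r=1}^3\ \sum_{(r-1)k<|j|\le rk}\frac{\mathbf w_r\mathbf w_r^T}{s+1-\mathrm ij}. \tag{8}
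$$

**Theorem 5.1.** *The pole $\pi_0$ of (8) has the following properties.*

*(a) For every $K\ge n$, we have $\theta n^{3/2}\le\eta_0^*(Z_K)\le Cn^{3/2}$.*

*(b) Fix $h>1/2$. For all large $n$, every Loewner pencil of order $n$ on every finite $h$-separated set $Z\subset\mathrm i\mathbb R$ has $\eta_0\ge e^{\theta n}$.*

*(c) On the $\frac12$-separated set $Z_n\cup(Z_n+\mathrm i/2)$, the interlaced block pencil truncated by the SVD has $\eta_0\le Cn^3$.*

*Proof.* (a) Define

$$
B(s)=\prod_{0<|j|\le3k}\frac{s+1-\mathrm ij}{s-\mathrm ij},\qquad
g(s)=\frac1k\sum_{l=4k+1}^{5k}\frac{(s+k)(k^2+l^2)}{s^2+l^2},\qquad
\phi=\frac{gB}{B(-k)} .
$$

Then $\phi\in\mathcal R(Z_K)$ vanishes at all poles of $\mathbf H$, and $\phi'(\pi_0)=1$. Since $\mathbf w_r^TJ\mathbf w_r=0$, the function $\phi J$ satisfies (4).

The residues of $B$, and its values at the other points of $\mathrm i\mathbb Z$, are bounded by $\prod_{l\ge1}(1+l^{-2})<4$. The residues of $g$, and its values on $Z_{3k}$, are $O(k)$. Moreover, $1/|B(-k)|\le(k/(k-1))^{6k}\le C$. Hence $\phi$ has $8k$ coefficients of size $O(k)$, which proves the upper bound.

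Conversely, every solution of (4) satisfies

$$
1=|S_{12}'(-k)|\le\|S\|\Big(\sum_{j\in\mathbb Z}(k^2+j^2)^{-2}\Big)^{1/2}\le Ck^{-3/2}\|S\| .
$$

(b) Let $S$ be the influence function of the pencil, and put $f_r=\mathbf w_r^TS\mathbf w_r$. Then $\|f_r\|\le2\eta_0$. By (4), $f_r$ vanishes doubly at $-1+\mathrm ij$ for $(r-1)k<j\le rk$. Lemma 3.2 applies with $L=2k$, $\delta=\frac12$, $t_0=(r-1)k$, $A=2$ and $\zeta=\pi_0$. It gives

$$
|\mathbf w_r^TS'(\pi_0)\mathbf w_r|\le2e^{-\theta k}\eta_0\qquad(r=1,2,3).
$$

By Lemmas 2.2 and 3.3, one of the three left-hand sides is at least $1/4$.

(c) Apply Theorem 4.2 with $M=Z_n$ and $d=k$, and use (a). ∎

**Remark 5.1.** The good conditioning of $\pi_0$ persists for finite perturbations. Label the other poles of (8) as $\pi_j=-1+\mathrm ij$. Let $\tilde{\mathbf H}$ be any system of the form (1) with $|\tilde\pi_j-\pi_j|\le1/4$ for all $j$, and put

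$$
\tilde\phi(s)=\frac{s-\tilde\pi_0}{s^2+n^2}\prod_{0<|j|\le3k}\frac{s-\tilde\pi_j}{s-\mathrm ij}.
$$

By (3), the functional defined by $\tilde\phi J$ annihilates $\tilde{\mathbf H}$ and takes the value $\tilde\phi(\pi_0)$ on $\mathbf H$. Lemma 3.1 gives $\|\tilde\phi\|\le n^C$ and $|\tilde\phi(\pi_0)|\ge n^{-C}|\tilde\pi_0-\pi_0|$. Therefore

$$
|\tilde\pi_0-\pi_0|\le n^C\max_{z\in Z_n}\|\tilde{\mathbf H}(z)-\mathbf H(z)\|_{\rm F}.
$$

### 5.2 Example 2: all factorized pencils, and all poles well conditioned

Example 1 leaves two questions. The gap might require the other poles to be badly determined, and a different factorized pencil might avoid it. The next theorem addresses both.

**Theorem 5.2.** *Fix $m,p\ge2$.*

*(a) For each $h>3/4$ there are real stable $p\times m$ systems (1) of arbitrarily large order $n$, with a pole $\pi_0$ and an integer $K$, $n\le K\le Cn$, such that $\eta_0^*(Z_K)\le n^C$, while every factorized pencil on every finite $h$-separated set $Z\subset\mathrm i\mathbb R$ has $\eta_0\ge e^{\theta n}$.*

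*(b) For each $h>(2-\frac1m-\frac1p)^{-1}$ there are systems with these properties for which, in addition, $\eta_i^*(Z_K)\le n^C$ for every pole $\pi_i$.*

If $(m,p)\ne(2,2)$, the threshold in (b) is at most $6/7$, so the lower bound applies to $Z_K$ itself. This threshold tends to $1/2$ as $m,p\to\infty$.

*Proof. Step 1: a pattern of residues.* We choose nonnegative integers $x_{ab}$, for $1\le a\le p$ and $1\le b\le m$, and an integer $P$. With

$$
Q=\sum_{a,b}x_{ab},\qquad\nu_{ab}=\sum_{b'}x_{ab'}+\sum_{a'}x_{a'b},
$$

we require

$$
\nu_{ab}<P\ \text{ for }(a,b)\ne(1,1),\qquad\nu_{11}>P/h,\qquad Q+x_{12}>P/h. \tag{9}
$$

Let $y$ be a positive integer, and let all unlisted $x_{ab}$ be zero.

- For (a), take $x_{11}=x_{12}=x_{21}=y$ and $P=3y+1$. Then $\nu_{11}=Q+x_{12}=4y$, and all other $\nu_{ab}$ are at most $3y$.
- For (b), take $x_{1b}=py$ for $b\ge2$, $x_{a1}=my$ for $a\ge2$, and $P=mpy+1$. Then $\nu_{11}=Q=(2mp-m-p)y$. Every other $\nu_{ab}$ equals $mpy$ or $(m+p)y\le mpy$.

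In both cases (9) holds for large $y$, which we now fix.

*Step 2: the system.* Let $k$ be large, and put $n=6Qk+1$, $D=3Pn$ and $K=12Pn$. For $r=1,2,3$, *band* $r$ consists of the poles

$$
-1+\mathrm i\,(rD+lP/Q),\qquad l=1,\dots,Qk .
$$

Divide it into $k$ *cells*, with imaginary parts in $(rD+jP,\,rD+(j+1)P]$ for $0\le j<k$. Each cell has $Q$ poles, and we give $x_{ab}$ of them the *type* $(a,b)$.

Fix invertible matrices $U_r\in\{0,1\}^{p\times p}$ and $V_r\in\{0,1\}^{m\times m}$ with first column $\mathbf w_r$, taking $U_1=I$ and $V_1=I$. A pole of type $(a,b)$ in band $r$ receives the residue $(U_r\mathbf e_a)(V_r\mathbf e_b)^T$. Add the three conjugate bands with the same residues, and add the pole $\pi_0$.

At a pole of type $(a,b)$ in band $r$, conditions (4) say that row $a$ and column $b$ of $U_r^TSV_r$ vanish, and they prescribe the derivative of entry $(a,b)$. Within a band, (4) therefore separates into one Hermite interpolation problem for each entry. The nodes for entry $(a,b)$ form a multiset $\Gamma_{ab}$ with $\nu_{ab}$ elements per cell, in which the poles of type $(a,b)$ occur twice. All prescribed data are zero, except for one derivative at the pole being estimated.

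*Step 3: the lower bound.* Let $S$ be the influence function of $\pi_0$ for a factorized pencil on an $h$-separated set. Suppose that a scalar function in $\mathcal R(Z)$ has a fixed number $\nu>P/h$ of zeros among the poles of each cell of band $r$. It then satisfies the hypotheses of Lemma 3.2 with $\delta=P/\nu$, $L=\nu k$, $t_0=rD$, $\zeta=\pi_0$ and an $A$ independent of $k$.

If property 1 of Lemma 2.3 holds, apply this to $\mathbf w_r^TS\mathbf w_r$ with $\nu=\nu_{11}$, for $r=1,2,3$. Lemma 3.3 gives $1/4\le2e^{-\theta k}\|S\|$.

If property 2 holds, then $S_{12}$ vanishes at all poles of band 1, and doubly at those of type $(1,2)$. With $\nu=Q+x_{12}$ we obtain $1=|S_{12}'(\pi_0)|\le e^{-\theta k}\|S\|$.

In both cases $\eta_0\ge e^{\theta n}$ for large $n$.

*Step 4: interpolation within a band.* Fix a band and a pair $(a,b)\ne(1,1)$. We claim that any Hermite data on $\Gamma=\Gamma_{ab}$ of modulus at most one are matched by a scalar $\psi\in\mathcal R(Z_K)$ such that

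- $\|\psi\|\le n^C$, and
- $\psi$ vanishes doubly at every pole of $\mathbf H$ outside the band, including $\pi_0$.

By conjugation it suffices to treat a band in the upper half-plane. Since $\nu_{ab}\le P-1$, we can assign to the elements $\gamma$ of the multiset $\Gamma$ distinct points $z(\gamma)\in\mathrm i\mathbb Z\setminus\mathrm iP\mathbb Z$, each in the frequency range of its cell.

Fix $\alpha\in\Gamma$, of multiplicity $\sigma\in\{1,2\}$. Translate the variable and all points by a multiple of $\mathrm iP$, so that the cell of $\alpha$ begins at frequency zero. Then $|\alpha|\le P+1$ and $|\pi_0|\ge k$. The poles $\beta$ of the other five bands satisfy $|\operatorname{Im}\beta|\ge D-Pk\ge2Pn$. Define

$$
\Phi(s)=\Big(1-\frac s{\pi_0}\Big)^2\prod_\beta\Big(1-\frac{s^2}{\beta^2}\Big)^2,\qquad
\Omega(s)=s\prod_{l=1}^{2n}\Big(1+\frac{s^2}{P^2l^2}\Big),
$$

$$
F(s)=\frac{\Phi(s)}{\Omega(s)}\cdot\frac1{(s-\alpha)^\sigma}\prod_{\gamma\in\Gamma}\frac{s-\gamma}{s-z(\gamma)} .
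$$

Since $\deg\Phi=20Qk+2<\deg\Omega$, both $F$ and $(s-\alpha)F$ vanish at infinity. Their poles are simple and lie in $Z_{2Pn}$, which is contained in $Z_K$ after the translation is undone. They vanish to the required order at the other nodes of $\Gamma$ and at the poles outside the band.

We bound their coefficients. Let $t$ be an integer with $|t|\le2Pn$. Then $t^2\le2((\operatorname{Im}\beta)^2-1)=-2\operatorname{Re}\beta^2$, which implies $|1+t^2/\beta^2|\le1$. Hence

$$
|\Phi(\mathrm it)|\le(1+2Pn/k)^2\le C .
$$

With $x=t/P$ and $L=2n$, we have

$$
|\Omega(\mathrm it)|=\frac{P}{(L!)^2}\prod_{|l|\le L}|x-l| .
$$

If $x\notin\mathbb Z$, its distances to the integers on either side are at least $1/P,1,2,\dots$. The product is then at least $P^{-2}L!\,(L-1)!$, so $|\Omega(\mathrm it)|\ge1/(PL)$. If $x\in\mathbb Z$, then

$$
|\Omega'(\mathrm it)|=\frac{(L+x)!\,(L-x)!}{(L!)^2}\ge1 .
$$

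Lemma 3.1 bounds the product over $\Gamma$ at $\mathrm it$, or its residue there, by $n^C$. Since $|\mathrm it-\alpha|\ge1$, it follows that

$$
\|F\|+\|(s-\alpha)F\|\le n^C .
$$

At the node $\alpha$ we have $|\Omega(\alpha)|\le C$ and, for large $k$,

$$
|\Phi(\alpha)|\ge(1-C/k)^2(1-C/n^2)^{2n}\ge1/2 .
$$

Distinct nodes are at least $P/Q$ apart, so Lemma 3.1 bounds the remaining factor of $F(\alpha)$ below by $n^{-C}$. Thus $|F(\alpha)|\ge n^{-C}$, while $|F'(\alpha)|\le n^C$ by (2).

If $\sigma=1$, then $F/F(\alpha)$ is a Hermite basis function at $\alpha$. If $\sigma=2$, the two basis functions are

$$
F_1=\frac{(s-\alpha)F}{F(\alpha)},\qquad F_0=\frac{F-F'(\alpha)F_1}{F(\alpha)} .
$$

All have norm at most $n^C$. Summing over the $O(n)$ nodes proves the claim.

*Step 5: the upper bounds.* For $\psi$ as in Step 4, the function

$$
\psi(s)\,U_r^{-T}\mathbf e_a\mathbf e_b^TV_r^{-1} \tag{10}
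$$

affects only the conditions (4) for entry $(a,b)$ in the chosen band. For a pole $\pi_i$ of type $(a,b)\ne(1,1)$, prescribe derivative one at $\pi_i$ and all other data zero. Then (10) satisfies (4), and so $\eta_i^*(Z_K)\le n^C$. In case (b) we have $x_{11}=0$, so this covers all poles in the bands.

For $\pi_0$, start from

$$
S_0(s)=\frac{(s+k)(k^2+1)}{s^2+1}\,J .
$$

It satisfies (4) at $\pi_0$ and has polynomial norm. Entry $(1,1)$ of $U_r^TS_0V_r$ vanishes identically for every $r$, because $\mathbf w_r^TJ\mathbf w_r=0$. The other entries have polynomially bounded Hermite data by (2). We remove these data by subtracting at most $6mp$ functions of the form (10). The result satisfies (4) and has norm at most $n^C$. ∎

**Remark 5.2.** The noise in [1] is proportional to the measured value. Normwise relative noise replaces $\|S_z\|_{\rm F}$ by $\|\mathbf H(z)\|_{\rm F}\|S_z\|_{\rm F}$ in the sensitivity. All residues in our examples have nonnegative entries, so

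$$
\frac{k}{k^2+t^2}\le\operatorname{Re}\mathbf H_{12}(\mathrm it)\le\|\mathbf H(\mathrm it)\|_{\rm F}\le Cn .
$$

For frequencies bounded by a fixed power of $n$, the two noise models therefore differ by polynomial factors. Under this restriction, the exponential gaps of Theorems 5.1 and 5.2 hold for relative noise too.

## 6 Conclusion

The factorization that makes the eigenvalues of the Loewner pencil explicit also restricts how they respond to noise. With one input or one output and at least $2n$ samples, a suitable projection makes this restriction harmless. With at least two of each it can cost an exponential factor, which no partition, tangential directions, projection or additional samples at the same separation can remove. In the worst case, polynomial sensitivity requires twice the frequency density that suffices for least squares. Twice is enough under the hypotheses of Theorem 4.2, provided that the bandwidth, the residue and $1/d$ are polynomially bounded.

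The lower bounds concern first-order sensitivity and specially constructed systems. Their constants have not been optimized, and we have not tested numerically at which order the gap becomes visible. The threshold $1/2$ in Theorem 5.1 is sharp. We do not know whether the two thresholds in Theorem 5.2 are sharp for fixed $m$ and $p$.
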